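# The price of a single prior in robust utility maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a complete market, a least favorable measure reduces robust utility maximization to a standard problem under one prior, which is the same for all utility functions. We determine how much initial capital such a reduction can cost when there is no least favorable measure. Suppose that the set of priors is closed, convex and of dimension $d$, and that relative risk aversion is at least $\gamma>1$. Then maximizing expected utility under the centroid of the priors attains the robust value once the capital is multiplied by
$$c(d,\gamma)=1+\max_{r\ge1}\frac{d(r-1)}{d+r^\gamma-r}.$$
For every smaller factor there is a finite market in which no prior serves all these utility functions. For power utilities with risk aversion below one, there is no bound at all, even for $d=1$. In atomless markets, we also show that every factor above $d+1$ allows all investors to use increasing claims on one common index. In general no factor below $d+1$ does, even if each investor may select an index from a menu of any prescribed finite size.

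## 1 Introduction

An investor whose preferences satisfy the axioms of Gilboa and Schmeidler [8] evaluates a terminal wealth $X$ by a robust utility functional
$$\underline U(X):=\inf_{Q\in\mathcal Q}E_Q[U(X)],\tag{1}$$
where $\mathcal Q$ is a convex set of priors. Schied [15] studied the maximization of (1) in complete markets when $\mathcal Q$ has a *least favorable measure*. This is a measure $Q_0\in\mathcal Q$ such that the density $\pi=d\widehat P/dQ_0$ of the pricing measure $\widehat P$ is stochastically larger under $Q_0$ than under any other prior. For $Q_0\approx\widehat P$ he reached two conclusions, both valid for every $U$:

1. The robust investor acts like an expected utility maximizer with prior $Q_0$ [15, Theorem 2.2].
2. She needs only monotone claims on the single random variable $\pi$ [15, Proposition 4.1].

The hypothesis is restrictive. Least favorable measures exist for cores of 2-alternating capacities (Huber and Strassen [11]). Conversely, a compact set that has one with respect to every probability measure must have a 2-alternating upper probability (Lembcke [12]). For more general sets, duality theory provides worst-case measures, but these depend on the utility function and the capital; see Gundel [10] and Schied and Wu [16]. Bernard, Junike, Lux and Vanduffel [4] extend the reduction of [15] to other preferences and stochastic orders, again assuming a least favorable measure.

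In this note, we ask how far the two conclusions survive without that hypothesis. We allow the investor to multiply her capital by a factor $c$, and we look for the smallest $c$ that restores them.

For the first conclusion, the answer depends on risk aversion. If relative risk aversion is at least $\gamma>1$, the best constant over all complete markets and all closed convex sets of dimension $d$ is exactly $c(d,\gamma)$. It is achieved by a prior that does not even depend on the market. The constant diverges as $\gamma\downarrow1$. Among power utilities, the logarithm marks the boundary between bounded and unbounded cost. For the second conclusion, no bound on risk aversion is needed, and the threshold in atomless markets is $d+1$.

The closest earlier estimates that we know come from robust optimization. Optimizing for the average of $m$ scenarios approximates a min-max cost within the factor $m$; see [2] and, for refinements, [6]. The role of the symmetry of an uncertainty set is studied in [5] and [7]. In our problem, the averaging argument gives the capital factor $(d+1)^{1/(\gamma-1)}$, whereas the true order is $d^{1/\gamma}$. Moreover, our lower bounds apply to priors that are tailored to the market, and not only to the average.

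Section 2 contains the model and the results, and Section 3 gives examples. The proofs, including the constructions for the lower bounds, are in Section 4.

## 2 Main results

We consider a complete market with constant bond price and pricing measure $\widehat P$ on $(\Omega,\mathcal F_T)$. By completeness, the terminal wealths that can be reached with capital at most $x>0$ form the set
$$\mathcal X(x)=\{X\ge0\mid\widehat E[X]\le x\}.$$
The market is called *atomless* if $\widehat P$ has no atoms, as in the Black-Scholes model. Every strictly positive probability on a finite set is also a pricing measure, namely that of a one-period market of Arrow securities.

Throughout, $\mathcal Q$ is a convex set of probability measures whose common null sets are the null sets of $\widehat P$. Its dimension is that of its affine hull. For $R\ll\widehat P$ we write $Z_R=dR/d\widehat P$. We put $U(0)=U(0+)$, and an expectation is $-\infty$ if the negative part of the integrand is not integrable. The robust value function is
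$$u(x)=\sup_{X\in\mathcal X(x)}\underline U(X).$$

For $\gamma>0$, let $\mathcal U_\gamma$ be the class of all $U\in C^1(0,\infty)$ such that $t^\gamma U'(t)$ is positive and nonincreasing. For increasing $U\in C^2$, this says that $-tU''(t)/U'(t)\ge\gamma$. The classes shrink as $\gamma$ grows, and their members are strictly concave and satisfy the Inada conditions. We write $U_\gamma(t)=t^{1-\gamma}/(1-\gamma)$ for $\gamma\ne1$ and $U_1=\log$.

Let $I=(U')^{-1}$, with $I(\infty)=0$. An expected utility maximizer with prior $R\ll\widehat P$ and capital $x$ chooses
$$X_R(x)=I(y/Z_R),\qquad\text{where }y>0\text{ is such that }\widehat E[X_R(x)]=x.$$
For $U\in\mathcal U_1$ such a $y$ always exists, because $I(y/z)\le I(y)(1\vee z)$. For $U=U_\gamma$ we have $X_R(x)=xZ_R^{1/\gamma}/\widehat E[Z_R^{1/\gamma}]$, provided that the denominator is finite.

**Definition 2.1** *Let $c\ge1$. A probability measure $R\ll\widehat P$ is called $c$-adequate for $U$ if, for all $x>0$, the payoff $X_R(cx)$ exists and*
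$$\underline U\big(X_R(cx)\big)\ge u(x).$$

By [15], an equivalent least favorable measure is 1-adequate whenever the standard problem under it has a solution. Our substitute for it is a classical notion from convex geometry.

**Definition 2.2** *Let $s>0$. A measure $Q_0\in\mathcal Q$ is called an $s$-center of $\mathcal Q$ if for each $Q\in\mathcal Q$ there is some $Q'\in\mathcal Q$ with*
$$(1+s)Q_0=Q+sQ'.\tag{2}$$

An $s$-center dominates every prior and is thus equivalent to $\widehat P$. There are three basic cases.

- A center of symmetry is a 1-center, in any dimension.
- The arithmetic mean of $d+1$ measures is a $d$-center of their convex hull.
- The centroid of a closed convex set of dimension at most $d$ is a $d$-center. This is the Minkowski-Radon theorem, which states that $-K\subset dK$ for a convex body $K\subset\mathbb R^d$ with centroid $0$; see [9].

For $s>0$ and $\gamma>1$ we define
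$$c(s,\gamma):=1+\max_{r\ge1}\frac{s(r-1)}{s+r^\gamma-r}.\tag{3}$$

**Theorem 2.3** *Let $\gamma>1$. In every complete market, an $s$-center of $\mathcal Q$ is $c(s,\gamma)$-adequate for all $U\in\mathcal U_\gamma$.*

Elementary calculus gives
$$c(s,2)=1+\frac{s}{1+2\sqrt s},\qquad c(1,\gamma)=\Big(1-\frac{(\gamma-1)^{\gamma-1}}{\gamma^\gamma}\Big)^{-1},$$
and $c(s,\gamma)\sim\gamma^{-1}(\gamma-1)^{1-1/\gamma}s^{1/\gamma}$ as $s\uparrow\infty$.

A center ignores prices, whereas a least favorable measure depends on them. One might therefore expect that a prior chosen with knowledge of $\widehat P$ has a better guarantee. The next result shows that it does not.

**Theorem 2.4** *Let $d\in\mathbb N$, $\gamma>1$ and $1\le c<c(d,\gamma)$. In each of the following statements, $\mathcal Q$ is the convex hull of $d+1$ measures equivalent to $\widehat P$.*

(a) *There are a complete market with $d+2$ states and a set $\mathcal Q$ such that no probability measure is $c$-adequate for all $U\in\mathcal U_\gamma$.*

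(b) *In every atomless market, there is a set $\mathcal Q$ such that no $R\in\mathcal Q$ is $c$-adequate for all $U\in\mathcal U_\gamma$. If $c<2^{-\gamma/(\gamma-1)}c(d,\gamma)$, then "$R\in\mathcal Q$" can be replaced by "$R\ll\widehat P$".*

Fixing $r$ in (3) shows that $c(d,\gamma)\to\infty$ as $\gamma\downarrow1$. Hence there is no finite constant for the class $\mathcal U_1$, even for two priors on three states. The logarithm remains the borderline if we admit only constant relative risk aversion.

**Theorem 2.5**

(a) *For each $\gamma\ge1$, an $s$-center is $(1+s)^{1/\gamma}$-adequate for $U_\gamma$.*

(b) *Suppose that the market is atomless. Let $\Gamma\subset(0,1)$ be a nonempty open interval, $c\ge1$ and $k\in\mathbb N$. Then there are $Q_1,Q_2\approx\widehat P$ with bounded densities and distinct $\gamma_0,\dots,\gamma_k\in\Gamma$ such that, for $\mathcal Q=\operatorname{conv}\{Q_1,Q_2\}$, no $R\ll\widehat P$ is $c$-adequate for two of the functions $U_{\gamma_0},\dots,U_{\gamma_k}$.*

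In part (b), therefore, no menu of $k$ subjective measures serves all of the $k+1$ investors.

We now turn to the second conclusion of [15]. A random variable $Y$ will be called an *index*. An *increasing claim* on $Y$ is a payoff $f(Y)$ with $f\ge0$ nondecreasing.

**Theorem 2.6** *Suppose that the market is atomless, and let $d\in\mathbb N$.*

(a) *Let $\mathcal Q$ have dimension at most $d$, and let $c>d+1$. Then there is an index $Y$ such that, for all $x>0$ and $X\in\mathcal X(x)$, some increasing claim $f(Y)\in\mathcal X(cx)$ satisfies*
$$Q[f(Y)>t]\ge Q[X>t]\qquad\text{for all }t\ge0\text{ and }Q\in\mathcal Q.$$
*In particular, $\underline U(f(Y))\ge\underline U(X)$ for every increasing $U$.*

(b) *Let $1\le c<d+1$ and $k\in\mathbb N$. Then there are $x>0$ and $d+1$ measures equivalent to $\widehat P$, with bounded densities, whose convex hull $\mathcal Q$ has the following property. For any indices $Y_1,\dots,Y_k$ there is some $U\in\mathcal U_1$ such that $\underline U(X)<u(x)$ whenever $X\in\mathcal X(cx)$ is an increasing claim on one of these indices.*

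**Remark 2.7** In atomless markets, and for priors outside $\mathcal Q$, Theorem 2.4 determines the best constant only up to a factor depending on $\gamma$. Theorem 2.6 makes no claim about the endpoint $c=d+1$, or about sums of claims on several indices.

## 3 Examples

### 3.1 Finitely many candidate drifts

Consider a complete market driven by a Brownian motion, with any volatility structure. Suppose that $m\ge2$ drift processes $\alpha^1,\dots,\alpha^m$ define measures $Q_i\approx\widehat P$ with density processes $Z^i$, and let $\mathcal Q$ be their convex hull. The mean of the $Q_i$ has the drift
$$\frac{\sum_iZ^i_t\alpha^i_t}{\sum_iZ^i_t},$$
which is the Bayes estimate for equal initial weights.

If relative risk aversion is at least 2, the corresponding Bayesian strategy reaches the robust value with the factor $4/3$ for two models and $16/7$ for ten. The averaging bound of the introduction gives $2$ and $10$.

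Conversely, every measure equivalent to $\widehat P$ arises from a drift, by martingale representation and Girsanov's theorem. So part (b) of each of Theorems 2.4, 2.5 and 2.6 can be realized by finitely many drifts in the one-dimensional Black-Scholes model. These sets of priors differ from the infinite-dimensional set in [15, Section 3.1], which allows every drift with values in given convex sets.

### 3.2 Weak information on several signals

Let $P\approx\widehat P$ and $0<\lambda\le1/2$, and let $(F_j)$ be any family of random variables. We combine the density bound and the weak information of [15, Examples 3.11 and 3.13]:
$$\mathcal Q=\Big\{Q\ll P\ \Big|\ \frac{dQ}{dP}\le\frac1\lambda\ \text{ and }\ Q\circ F_j^{-1}=P\circ F_j^{-1}\text{ for all }j\Big\}.$$
Put $s=1/\lambda-1\ge1$. For $Q\in\mathcal Q$, the measure $((1+s)P-Q)/s$ has the prescribed marginals, and its $P$-density lies in $[0,(1+s)/s]\subset[0,1/\lambda]$. Thus $P$ is an $s$-center, and Theorem 2.3 applies regardless of the number of signals.

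## 4 Proofs

When $\gamma>1$ we write $p=\gamma-1$. When $d$ is given we write $m=d+1$.

### 4.1 Proof of Theorem 2.3

We combine the first-order condition with two pointwise inequalities. This pattern is familiar from bounds on the price of anarchy. In fact, $c(1,\gamma)$ agrees with Roughgarden's formula [14] for latency functions of degree $1/p$.

Let $c=c(s,\gamma)$. Definition (3) implies
$$(c-1)(r^\gamma-r)\ge s(r-c)\qquad\text{for all }r\ge1.\tag{4}$$
Each $U\in\mathcal U_\gamma$ is bounded above, so we may assume $U(\infty)=0$. Put $L=-U>0$. We claim that, for all $a,b>0$,
$$\big(c+p(c-1)\big)L(a)-cL(b)\le U'(a)(cb-a),\tag{5}$$
$$-p(c-1)L(b)\le sU'(a)(cb-a).\tag{6}$$

For $t\ge a$ we have $U'(t)\le U'(a)(a/t)^\gamma$. Integration gives $pL(a)\le aU'(a)$. Concavity gives $L(a)-L(b)\le U'(a)(b-a)$. Adding these two inequalities with the weights $c-1$ and $c$ yields (5).

Inequality (6) is trivial if $a\le b$. If $r=a/b>1$, then
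$$pL(b)\ge p\int_b^aU'(t)\,dt\ge pU'(a)\int_b^a(a/t)^\gamma\,dt=bU'(a)(r^\gamma-r),$$
and (6) follows from (4).

Now let $Q_0$ be an $s$-center and $X=X_{Q_0}(cx)$. Then $X>0$ and $Z_{Q_0}U'(X)=y$ for a constant $y>0$. Take $\xi\in\mathcal X(x)$ with $\ell:=\sup_{Q\in\mathcal Q}E_Q[L(\xi)]<\infty$. Since $L(0)=\infty$, we have $\xi>0$ a.s.

Given $Q\in\mathcal Q$, choose $Q'$ as in (2). Put $a=X$ and $b=\xi$, multiply (5) by $Z_Q$ and (6) by $Z_{Q'}$, and add. The right-hand side becomes $(1+s)y(c\xi-X)$, whose $\widehat P$-expectation is at most zero. Therefore
$$\big(c+p(c-1)\big)E_Q[L(X)]\le cE_Q[L(\xi)]+p(c-1)E_{Q'}[L(\xi)]\le\big(c+p(c-1)\big)\ell.$$
Thus $\underline U(X)\ge\underline U(\xi)$, and it remains to take the supremum over $\xi$. $\square$

### 4.2 Proof of Theorem 2.4

The idea is to place $m$ events at widely separated levels of wealth. A single utility function can then behave differently on each of them.

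We treat all assertions together. Put $\beta=1/2$ for the last assertion of (b), and $\beta=1$ otherwise. Let $r>1$ be a maximizer in (3) for $s=d$, and put $\theta=r^\gamma-r$. Then $c(d,\gamma)=(\theta+dr)/(\theta+d)$. Since $c<\beta^{\gamma/p}c(d,\gamma)$, we can choose $\lambda$ and $x_0$ with
$$0<\lambda<\beta^{1/p},\qquad x_0>\theta+d,\qquad cx_0<\beta\lambda(\theta+dr).\tag{7}$$

*The market.* Let $M$ be large. Partition $\Omega$ into $A_1,\dots,A_{m+1}$ with $\widehat P[A_i]=\kappa M^{-i}$, where $\kappa$ is a normalizing constant. In (a), these sets are the states. Put $x=\kappa x_0$ and
$$q_i=M^{\gamma(i-m)},\qquad P_i=q_i\widehat P[\,\cdot\,|A_i]+(1-q_i)\widehat P[\,\cdot\,|A_{m+1}],\qquad i=1,\dots,m.$$
The priors will be $Q_i=(1-\eta)P_i+\eta\widehat P$ for a small $\eta>0$. When $\beta=1$, every measure $R$ under consideration has a density that is constant on each $A_i$.

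*The utility functions.* Fix $j\in\{1,\dots,m\}$. Put $b_j=\theta$ and $n_j=\sqrt M$. For the other $i\le m$ put $b_i=n_i=r$, and let $b_{m+1}=1$. For large $M$, there is a smooth nonincreasing function $h>0$ with
$$h=b_i^\gamma M^{\gamma m-i}\quad\text{on}\quad\big[(n_{i-1}+M^{-1})M^{i-1},\ n_iM^i\big],\qquad i=1,\dots,m+1,$$
where the first interval is understood to start at $0$ and the last to extend to $\infty$. Define $U^j\in\mathcal U_\gamma$ and the rescaled losses $L_1,\dots,L_m$ by
$$U^j(t)=-\int_t^\infty v^{-\gamma}h(v)\,dv,\qquad L_i(\sigma)=-q_iU^j(M^i\sigma).$$
The function $|L_i'(\sigma)|=M^{i-\gamma m}h(M^i\sigma)\sigma^{-\gamma}$ is strictly decreasing, and
$$|L_i'(\sigma)|=(b_i/\sigma)^\gamma\qquad\text{for }2M^{-1/2}\le\sigma\le n_i.\tag{8}$$
It is at most $(b_i/\sigma)^\gamma$ for $\sigma\ge n_i$, and it is $O(\sigma^{-\gamma}/M)$ for $\sigma\ge n_i+M^{-1}$. Hence, as $M\uparrow\infty$,
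$$L_j(\sigma)\to\frac{\theta^\gamma\sigma^{-p}}{p}\quad(\sigma>0),\qquad L_i(1)\to\int_1^r(r/\sigma)^\gamma\,d\sigma=\frac\theta p\quad(i\ne j).\tag{9}$$

Let $\xi^j\in\mathcal X(x)$ equal $\theta M^j$ on $A_j$, $M^i$ on the other $A_i$ with $i\le m$, and $(x_0-\theta-d)M^{m+1}$ on $A_{m+1}$. On $A_{m+1}$ we have $U^j(\xi^j)=O(M^{-\gamma})$. So (9) gives
$$E_{P_i}[U^j(\xi^j)]\to-\theta/p\qquad\text{for all }i.\tag{10}$$

*An arbitrary prior.* Given $R$, put $w=Z_R\widehat P[A_i]/q_i$ on $A_i$ for $i\le m$. Let $w_i$ be a median of $w$ under $\widehat P[\,\cdot\,|A_i]$, and choose $j$ such that $w_j$ is minimal. Let $X=X_R(cx)$ be computed for $U^j$, and write $X=M^i\sigma$ on $A_i$.

The first-order condition on $A_i$ reads $w|L_i'(\sigma)|=\kappa y$ where $w>0$, and $\sigma=0$ where $w=0$. By (8), it follows that on $A_i$
$$\sigma\ge\lambda b_i\iff w\ge\kappa y\lambda^\gamma.$$
Suppose that $w_j\ge\kappa y\lambda^\gamma$. Then $\widehat P[\sigma\ge\lambda b_i\,|A_i]\ge\beta$ for every $i\le m$. This gives $\widehat E[X]\ge\kappa\beta\lambda(\theta+dr)>cx$, which is impossible.

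Hence $w_j<\kappa y\lambda^\gamma$, and so $\widehat P[\sigma<\lambda\theta\,|A_j]\ge\beta$. Since $U^j<0$, we obtain
$$E_{Q_j}[U^j(X)]\le-(1-\eta)\beta L_j(\lambda\theta).\tag{11}$$
By (7) and (9), $\beta L_j(\lambda\theta)\to\beta\lambda^{-p}\theta/p>\theta/p$. In view of (10), we can fix first $M$ and then $\eta$ so that, for every $j$, the right-hand side of (11) is smaller than $\min_iE_{Q_i}[U^j(\xi^j)]$. These choices do not depend on $R$. Thus each $R$ under consideration fails to be $c$-adequate for one of $U^1,\dots,U^m$. $\square$

### 4.3 Proof of Theorem 2.5

(a) Let $c=(1+s)^{1/\gamma}$ and $X=X_{Q_0}(cx)$. By (2), $Z_Q\le(1+s)Z_{Q_0}$ for all $Q\in\mathcal Q$. If $\gamma=1$, then $X\ge xZ_Q$, and $xZ_Q$ maximizes $E_Q[\log\xi]$ over $\xi\in\mathcal X(x)$. This proves the claim in that case.

For $\gamma>1$, put $H=\sup_Q\widehat E[Z_Q^{1/\gamma}]\le1$. Hölder's inequality gives $\sup_QE_Q[\xi^{-p}]\ge x^{-p}H^\gamma$ for all $\xi\in\mathcal X(x)$. On the other hand, $X\ge xZ_Q^{1/\gamma}/H$, and so
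$$E_Q[X^{-p}]\le x^{-p}H^p\,\widehat E[Z_Q^{1/\gamma}]\le x^{-p}H^\gamma\qquad\text{for all }Q\in\mathcal Q.$$

(b) We work with the exponents $q=1-\gamma$. Fix $q_*\in1-\Gamma$ and put $q_l=q_*+\tau(2/q_*)^l$ for $l=0,\dots,k$. For small $\tau>0$, these numbers lie in $1-\Gamma$, and any two of them, $q<q'$, satisfy
$$\frac{q'}{1-q'}\le\frac1{1-q},\qquad q'-q_*>\frac{q-q_*}{q}.\tag{12}$$
For large $n$, choose disjoint sets $A_1,A_2$ of $\widehat P$-measure $\rho_1=e^{-2n}$ and $\rho_2=e^{-n}$, and put
$$Q_i=\rho_i^{q_*}\widehat P[\,\cdot\,|A_i]+(1-\rho_i^{q_*})\widehat P.$$
We write $\|X\|_{i,v}=\widehat E[X^v|A_i]^{1/v}$. This quantity is nondecreasing in $v>0$.

Suppose that $R$ is $c$-adequate for one of the exponents $q$, and let $X=X_R(c)$. The payoff $\xi=\sum_i1_{A_i}/(2\rho_i)$ has price 1 and satisfies $E_{Q_i}[\xi^q]\ge e^{n(q-q_*)}/2$ for $i=1,2$. The same bound must then hold for $X$. Since $\widehat E[X^q]\le c$, we get $\rho_i^{q_*}\widehat E[X^q|A_i]\ge e^{n(q-q_*)}/4$ for large $n$. Together with the capital constraint, this yields
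$$\|X\|_{1,q}\ge4^{-1/q}e^{n(1+q_*/q)},\quad\|X\|_{2,q}\ge4^{-1/q}e^n,\quad\|X\|_{1,1}\le ce^{2n},\quad\|X\|_{2,1}\le ce^n.$$
The density $Z=Z_R$ is proportional to $X^{1-q}$. So, with $C=4^{1/q_*}c$,
$$\frac{\|Z\|_{1,\,q/(1-q)}}{\|Z\|_{2,\,1/(1-q)}}\ge\frac{e^{n(1-q)q_*/q}}C,\qquad\frac{\|Z\|_{2,\,q/(1-q)}}{\|Z\|_{1,\,1/(1-q)}}\ge\frac{e^{-n(1-q)}}C.\tag{13}$$

Now suppose that $R$ is $c$-adequate for two exponents $q<q'$. Multiply the first inequality of (13) for $q$ by the second for $q'$. The product of the left-hand sides is at most 1, by (12) and because $q/(1-q)\le1/(1-q')$. Hence
$$C^2\ge\exp\Big(n\Big[q'-q_*-\frac{q-q_*}q\Big]\Big).$$
By (12), this fails for all pairs $q<q'$ once $n$ is large. $\square$

### 4.4 Proof of Theorem 2.6 (a)

We begin with a finite version. Its proof combines bases of maximal volume, as used by Awerbuch and Kleinberg [3], with the peeling idea of Agarwal, Har-Peled and Yu [1].

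**Lemma 4.1** *Let $F$ be a set with $N$ elements, and let $\mathcal Z$ be a family of nonnegative functions on $F$ whose linear span has dimension at most $m$. Then there are sets $B_1\subset\dots\subset B_N=F$ with $|B_k|\le mk$ such that*
$$\sum_{\omega\in B_k}z(\omega)\ge\sum_{\omega\in A}z(\omega)\qquad\text{whenever }z\in\mathcal Z\text{ and }|A|\le k.$$

**Proof:** Regard the points of $F$ as linear functionals on the span of $\mathcal Z$. We remove layers $\Lambda_1,\Lambda_2,\dots$ from $F$ one after another. At each step, choose among the remaining points a basis of their span whose determinant has maximal absolute value. If that span is zero, take any one remaining point, or nothing if none is left. Then $|\Lambda_l|\le m$.

By Cramer's rule, each point that remains after step $l$ is a linear combination of the points of $\Lambda_l$ with coefficients in $[-1,1]$. Put $B_k=\Lambda_1\cup\dots\cup\Lambda_k$. Since $z\ge0$, we get
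$$z(\omega)\le\sum_{\omega'\in\Lambda_l}z(\omega')\qquad\text{for }\omega\notin B_k\text{ and }l\le k.$$
At least $k-|A\cap B_k|\ge|A\setminus B_k|$ of the first $k$ layers are disjoint from $A$. Hence the sum of $z$ over $B_k\setminus A$ is at least its sum over $A\setminus B_k$. $\square$

Put $\rho=m/c<1$, and let $Z_1,\dots,Z_m$ span the densities of the priors. Let $\mathcal K$ be the set of all sequences $1=\psi_0\ge\psi_1\ge\dots\ge0$ in $L^\infty$ such that, for all $n$,
$$\widehat E[\psi_n]\le m\rho^n,\qquad E_Q[\psi_n]\ge Q[A]\quad\text{whenever }Q\in\mathcal Q\text{ and }\widehat P[A]\le\rho^n.\tag{14}$$
This set is convex, and it is compact in the product of the weak* topologies.

We first show that $\mathcal K\neq\emptyset$. As $\widehat P$ is atomless, there are partitions $\mathcal G_N$ into $N$ cells of equal measure such that $\widehat E[Z_i|\mathcal G_N]\to Z_i$ in $L^1$ for each $i$. To obtain them, approximate the $Z_i$ by simple functions and subdivide their joint level sets. Apply Lemma 4.1 to the cells and the functions $\widehat E[Z_Q|\mathcal G_N]$, $Q\in\mathcal Q$. This gives nested events $B_k^N$ with $\widehat P[B_k^N]\le mk/N$ and
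$$Q[A]\le Q[B^N_k]+\big\|Z_Q-\widehat E[Z_Q|\mathcal G_N]\big\|_{L^1}\qquad\text{whenever }\widehat P[A]\le k/N.$$
Consider the sequence of indicators of $B^N_{\lceil N\rho^n\rceil}$, $n\ge0$. Any cluster point of these sequences as $N\uparrow\infty$ belongs to $\mathcal K$.

By the Krein-Milman theorem, $\mathcal K$ has an extreme point $(\psi_n)$. We show that it consists of indicators, following Lindenstrauss's proof of Lyapunov's theorem [13]. The differences $\psi_n-\psi_{n+1}$ are nonnegative and sum to 1. Suppose that two of them, with indices $n<n'$, exceed some $\varepsilon>0$ on a set of positive measure. On this set there is a nonzero function $g$ with $|g|\le\varepsilon$ that is orthogonal to $1,Z_1,\dots,Z_m$. Adding $\pm g$ to each of $\psi_{n+1},\dots,\psi_{n'}$ gives two elements of $\mathcal K$, contrary to extremality. Therefore $\psi_n=1_{\{Y\ge n\}}$ for the a.s. finite random variable $Y=\sum_{n\ge1}\psi_n$.

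Given $X\in\mathcal X(x)$, define
$$n(t)=\sup\{n\ge0\mid\widehat P[X>t]\le\rho^n\},\qquad f(y)=\int_0^\infty1_{\{n(t)\le y\}}\,dt.$$
The function $n(\cdot)$ increases to infinity, so $f$ is finite and nondecreasing. Since $\rho^{n(t)+1}\le\widehat P[X>t]$, we get from (14) that
$$\widehat E[f(Y)]\le\int_0^\infty m\rho^{n(t)}\,dt\le c\,\widehat E[X].$$
Moreover, $Y\ge n(t)$ implies $f(Y)\ge t$. So (14) also gives $Q[f(Y)\ge t]\ge Q[X>t]$ for all $t$. Applying this at $t'>t$ and letting $t'\downarrow t$ completes the proof. $\square$

### 4.5 Proof of Theorem 2.6 (b)

Robust utility records only the smallest of $m$ expectations. The next lemma shows that, after a change of the priors and of the utility function, reaching the robust value forces a prescribed lower bound on each of $m$ given expectations.

**Lemma 4.2** *Let $\widehat P$ be atomless, let $P_1,\dots,P_m$ be probability measures with bounded densities, and let $x,C,\eta>0$. Consider finitely many pairs $(W,\xi)$ such that*

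- *$t\mapsto W(e^t)$ is concave, nondecreasing, Lipschitz, and zero for large $t$;*
- *$\xi$ is bounded, $\inf\xi>0$, and $\widehat E[\xi]<x$.*

*Then there are $Q_1,\dots,Q_m\approx\widehat P$ with bounded densities, and for each pair a function $U\in\mathcal U_1$, with the following property. For $\mathcal Q=\operatorname{conv}\{Q_1,\dots,Q_m\}$, every $X\in\mathcal X(C)$ with $\underline U(X)\ge u(x)$ satisfies*
$$E_{P_i}[W(X)]\ge E_{P_i}[W(\xi)]-\eta\qquad\text{for all }i.$$

**Proof:** Mollifying $W(e^t)$ preserves the hypotheses and changes $W$ by a uniformly small amount. So we may assume that $W$ is smooth. All limits below are taken as $n\uparrow\infty$.

Choose disjoint sets $S_0,\dots,S_m$ with $\widehat P[S_l]=\exp(-n^{2l+1})$. Define numbers $g_{il}>0$ by
$$\sum_{l=0}^mg_{il}=\frac12,\qquad\sum_{l=j}^mg_{il}=5^{-j}\big(1+1_{\{i=j\}}\big),\quad j=1,\dots,m,$$
and put
$$\widetilde Q_i=\frac12P_i+\sum_{l=0}^mg_{il}\widehat P[\,\cdot\,|S_l],\qquad Q_i=\Big(1-\frac1n\Big)\widetilde Q_i+\frac1n\widehat P.$$
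For a pair $(W,\xi)$, let
$$U=W+\sum_{j=1}^mK_jV_j,\qquad V_j(t)=1-t^{-1/n^{2j}},\qquad K_j=5^j\Big(1-\frac12E_{P_j}[W(\xi)]\Big).$$
Since $W\le0$, we have $K_j>0$, $U\in\mathcal U_1$ and $U\le\sum_jK_j$. With $K=1+\sum_j5^{-j}K_j$, our choices give
$$\sum_{j=1}^mK_j\sum_{l=j}^mg_{il}=K-\frac12E_{P_i}[W(\xi)]\qquad\text{for all }i.\tag{15}$$

The payoff $\xi_n=\xi+\sum_l1_{S_l}/(n\widehat P[S_l])$ lies in $\mathcal X(x)$ for large $n$, and $U(\xi_n)$ is bounded uniformly in $n$. On $S_l$, we eventually have $W(\xi_n)=0$, and $V_j(\xi_n)\to1_{\{l\ge j\}}$ uniformly. Outside these sets, $V_j(\xi_n)\to0$ uniformly. So (15) implies $E_{Q_i}[U(\xi_n)]\to K$ for all $i$. Hence $u(x)\ge K-o(1)$.

For $X\in\mathcal X(C)$, Jensen's inequality yields
$$E_{P_i}[V_j(X)]\le V_j\big(C\|Z_{P_i}\|_\infty\big)\to0,\qquad\widehat E[V_j(X)|S_l]\le V_j\big(C/\widehat P[S_l]\big)\to1_{\{l\ge j\}}.$$
Using $W\le0$ and (15), we find that, uniformly in $X$,
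$$E_{\widetilde Q_i}[U(X)]\le K+\frac12\big(E_{P_i}[W(X)]-E_{P_i}[W(\xi)]\big)+o(1).$$
If $\underline U(X)\ge u(x)$, then the left-hand side is at least $K-o(1)$, because $U\le\sum_jK_j$. The assertion follows by taking $n$ large enough for all of the finitely many pairs. $\square$

We now construct the example. Since $c<m$, we can fix an integer $N\ge2$ such that
$$x:=\frac m2+\frac{m+3}N\qquad\text{satisfies}\qquad cx<\frac{m^2}2-\frac{3m^2}N.\tag{16}$$
Put $H=m(mN)^{mk}$ and $\delta=1/(mHN)$. Choose disjoint sets $G_{\ell,i,n}$ with
$$\widehat P[G_{\ell,i,n}]=\delta^\ell/N,\qquad1\le\ell\le H,\quad1\le i\le m,\quad1\le n\le N.$$
We call $G_{\ell,i}=\bigcup_nG_{\ell,i,n}$ a *ray* and $G_\ell=\bigcup_iG_{\ell,i}$ a *star*. Let $G$ be the union of the stars.

*Step 1: Target payoffs.* A *selection* is a sequence $\ell_1<\dots<\ell_m$ in $\{1,\dots,H\}$. Its target payoff $\xi$ is defined by
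$$\xi=\begin{cases}\delta^{-\ell_i}\,n/N&\text{on }G_{\ell_i,i,n},\\ \delta^{1-\ell}&\text{on the rest of each star }G_\ell,\\ 1/N&\text{outside }G.\end{cases}$$
Then
$$\widehat E[\xi]\le\frac{m(N+1)}{2N}+mH\delta+\frac1N<x,$$
and $\delta^{1-\ell}\le\xi\le\delta^{-\ell}$ on $G_\ell$.

*Step 2: One set of priors that enforces every target.* Put $D=7mHN$ and $M=2cxN^2\delta^{-H}$. Let $P_i$ be the probability measure concentrated on $\bigcup_\ell G_{\ell,i}$ whose density is proportional to $M^{D\ell+2Ni\ell+n}$ on $G_{\ell,i,n}$. These measures do not depend on the selection.

Given a selection, put $h_i=-\sum_{j<i}(2\ell_j+1)$ and
$$\varphi=D\ell+N(2i\ell+h_i)+n\qquad\text{on }G_{\ell,i,n}.$$
Then $M^\varphi1_G=\sum_iw_iZ_{P_i}$ for certain constants $w_i>0$. We claim that, for $\omega,\omega'\in G$,
$$\xi(\omega')>\xi(\omega)\quad\Longrightarrow\quad\varphi(\omega')\ge\varphi(\omega)+1.\tag{17}$$
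Indeed, $|\varphi-D\ell|\le3mHN$ on $G_\ell$, which settles the case of different stars. Within a star, replacing $i$ by $i+1$ changes $2i\ell+h_i$ by $2(\ell-\ell_i)-1$. So for $\ell=\ell_j$, this integer has its unique maximum at $i=j$. Thus $\varphi$ is larger on the ray $G_{\ell_j,j}$ than on the rest of that star, and along this ray it increases with $n$. This proves (17).

Let $v_1<\dots<v_J$ be the values of $\xi$ on $G$, and put $v_0=0$. Let $\varphi_j$ be the minimum of $\varphi$ on $G\cap\{\xi=v_j\}$. Define a continuous function $W$ by
$$tW'(t)=M^{-\varphi_j}\ \text{ on }(v_{j-1},v_j),\qquad W=0\ \text{ on }[v_J,\infty).$$
By (17), $W$ is concave as a function of $\log t$. For $\omega\in G$, the left slope of this function at $\log\xi(\omega)$ is at least $M^{-\varphi(\omega)}$, and the right slope is at most $M^{-\varphi(\omega)-1}$. Since $1\le\xi\le\delta^{-H}$ on $G$, every $X\ge0$ satisfies on $G$
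$$M^\varphi\big(W(X)-W(\xi)\big)\le\frac1M\log^+\frac X\xi-\log^+\frac\xi X\le\frac XM-\delta^H(\xi-X)^+.\tag{18}$$

Choose $\eta>0$ such that $\eta\sum_iw_i\le\delta^H/(2N^2)$ for all selections. Apply Lemma 4.2 with $C=cx$ to the pairs $(W,\xi)$. This defines $\mathcal Q$, together with a utility function $U\in\mathcal U_1$ for each selection. Integrating (18) over $G$ shows that
$$X\in\mathcal X(cx)\text{ and }\underline U(X)\ge u(x)\quad\Longrightarrow\quad\widehat E[(\xi-X)^+;G]\le N^{-2}.\tag{19}$$

*Step 3: A selection that defeats the menu.* Let $\mu_\ell$ be the restriction of $\delta^{-\ell}\widehat P$ to $G_\ell$, so that each ray has mass 1. For an index $Y$, put
$$a_{\ell,i}(Y)=\mu_\ell\otimes\mu_\ell\big\{(\omega,\omega')\mid\omega\in G_{\ell,i},\ Y(\omega)\le Y(\omega')\big\}\in[0,m].$$
By symmetry, $\sum_ia_{\ell,i}(Y)\ge m^2/2$ for each $\ell$.

Now let $Y_1,\dots,Y_k$ be given. Divide $[0,m]^{mk}$ into $(mN)^{mk}$ cubes of side $1/N$. By the choice of $H$, there is a selection for which the $m$ vectors $(a_{\ell_j,i}(Y_\nu))_{i,\nu}$, $j=1,\dots,m$, lie in the same cube. For this selection,
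$$\sum_{i=1}^ma_{\ell_i,i}(Y_\nu)\ge\frac{m^2}2-\frac mN,\qquad\nu=1,\dots,k.\tag{20}$$

Let $\xi$ and $U$ belong to this selection. Suppose that an increasing claim $X=f(Y_\nu)\in\mathcal X(cx)$ satisfies $\underline U(X)\ge u(x)$. Fix $i$, and write $\ell=\ell_i$, $X'=\delta^\ell X$ and $\xi'=\delta^\ell\xi$. By (19) and Markov's inequality,
$$\mu_\ell[X'<\xi'-1/N]\le1/N.$$
On the ray $G_{\ell,i}$, the variable $\xi'$ is uniform on $\{1/N,\dots,1\}$. So, for all $t\ge0$,
$$\mu_\ell\big[G_{\ell,i}\cap\{X'\le t\}\big]\le t+2/N.$$
Put $t=X'(\omega')$ and integrate with respect to $\mu_\ell(d\omega')$. As $Y_\nu(\omega)\le Y_\nu(\omega')$ implies $X'(\omega)\le X'(\omega')$, we obtain
$$a_{\ell_i,i}(Y_\nu)\le\widehat E[X;G_{\ell_i}]+2m/N.$$
Summing over $i$ and using (20) gives $\widehat E[X]\ge m^2/2-3m^2/N$. This contradicts (16) and proves Theorem 2.6. $\square$
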